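# A Cube-Root Barrier for Robust Recovery in the Undirected Degree-Heterogeneous Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Degree-Heterogeneous Stochastic Block Model (DHSBM), each of $N$ vertices $u$ sends arcs into its own community with an unknown probability $p_u$, and into the other community with an unknown probability $q_u$. Cohen-Addad, Mallmann-Trenn and Saulpic recover two communities of comparable size when $\gamma=\min_u (p_u-q_u)/\sqrt{p_u}$ is a large multiple of $\sqrt{\log N/N}$. We ask whether this guarantee survives if directions are forgotten and a monotone adversary may add edges inside communities and delete edges between them.

It does not. For uniformly random communities and $p_u\le 1/2$, exact recovery then has a sharp threshold at
$$\gamma=\tfrac1{\sqrt3}\,(2\log N/N)^{1/3}.$$
Below it, no algorithm can guarantee success probability above $1/2+o(1)$. Above it, a polynomial-time algorithm succeeds. Moreover, when $\Lambda=N\gamma^2$ exceeds a constant, the adversary can force $\lfloor cN\log^2\Lambda/\Lambda^3\rfloor$ errors, whereas in the classical model the error fraction stays exponentially small in $\Lambda$.

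If directions are kept and the smaller community has a fixed expected fraction $1/f$ of the vertices, the information-theoretic threshold against the adversary is $\gamma=f\sqrt{2/(f-1)}\sqrt{\log N/N}$.

**Keywords:** Community Detection; Degree-Heterogeneous Stochastic Block Model; Semirandom Models; Lower Bounds.

## 1. Introduction

The Stochastic Block Model (SBM) is the standard benchmark for graph clustering. With two equal communities its vertices all have the same expected degree, which is far from true in social networks. Cohen-Addad et al. (2022) therefore gave every vertex $u$ its own probabilities $p_u>q_u$. The resulting directed model is the DHSBM.

They proved that this heterogeneity costs little. If both communities have at least $N/f$ vertices, with $f=O(\log\log N)$, a greedy algorithm recovers them when $\gamma\ge Cf^{5/2}\sqrt{\log N/N}$. For constant $f$ this is the order of the SBM threshold.

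Two improvements suggest themselves. First, their results cover heterogeneous directed graphs and homogeneous undirected graphs. One would like to cover heterogeneous undirected graphs too, such as the friendship networks that partly motivate the model.

Second, they compare their method with semidefinite programs, which are slower but tolerate a *monotone adversary*. This adversary may add edges inside communities and delete edges between them. One would like the same tolerance under heterogeneity.

In the SBM, the square-root threshold holds for undirected graphs and against this adversary. Does it hold in the DHSBM, at least with unlimited running time?

### 1.1. Our Results

It fails by a polynomial factor, and we determine the threshold that replaces it.

A *$(\gamma,\rho)$-profile* is a list of numbers $0\le q_u<p_u\le\rho$ with $p_u-q_u\ge\gamma\sqrt{p_u}$ for all $u$. The profile is fixed first, and the community labels are then drawn independently. Unless stated otherwise, labels are uniform and the algorithm is not told the profile. We write $\Lambda=N\gamma^2$.

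**Theorem 1** *Fix $\varepsilon\in(0,1)$. Let $\rho\le1/2$ satisfy $\rho N/\log N\to\infty$, and put $\kappa=\max_{p\le\rho}\sqrt p\,(1-p)$. Consider the undirected DHSBM.*

*(a) If $N\gamma^3\le(1-\varepsilon)\kappa\log N$, then for every algorithm there are a $(\gamma,\rho)$-profile and a monotone adversary for which it recovers the communities with probability at most $1/2+o(1)$.*

*(b) If $N\gamma^3\ge(1+\varepsilon)\kappa\log N$, then a polynomial-time algorithm that takes no parameters recovers them with probability $1-o(1)$, for every $(\gamma,\rho)$-profile and every monotone adversary.*

For $\rho=1/2$ we have $\kappa=2/(3\sqrt3)$, which gives the threshold in the abstract. The required signal-to-noise ratio $\Lambda$ thus rises from order $\log N$ to order $N^{1/3}\log^{2/3}N$. Further below the threshold, many vertices are lost.

**Theorem 2** *There are constants $c,\Lambda_0>0$ such that the following holds in the undirected DHSBM whenever $\Lambda_0\le\Lambda\le N/2$. For every algorithm there are a $(\gamma,1/2)$-profile and a monotone adversary for which, with probability at least $0.99$, it misclassifies at least*
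$$\left\lfloor cN\,\frac{\log^2\Lambda}{\Lambda^3}\right\rfloor$$
*vertices.*

No function of $\Lambda$ of larger order can replace $\log^2\Lambda/\Lambda^3$. Indeed, for $N=\lfloor\Lambda^3/(3\log\Lambda)^2\rfloor$ we have $N\gamma^3\ge\log N$, so Theorem 1(b) gives zero errors. We do not prove a matching upper bound for every pair $(N,\Lambda)$.

When directions are kept, the adversary costs only a constant factor.

**Theorem 3** *Fix $f\ge2$ and $\varepsilon\in(0,1)$. Consider the directed DHSBM in which each vertex joins the first community with probability $1/f$. Put $\Lambda^*=\frac{2f^2}{f-1}\log N$.*

*(a) If $\Lambda\le(1-\varepsilon)\Lambda^*$, then for every algorithm there are a $(\gamma,1/2)$-profile and a monotone adversary for which it recovers the communities with probability at most $1/2+o(1)$.*

*(b) If $\Lambda\ge(1+\varepsilon)\Lambda^*$, then an exponential-time algorithm depending only on $f$ and $\varepsilon$ recovers them with probability $1-o(1)$, for every $(\gamma,1)$-profile and every monotone adversary.*

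The critical $\gamma$ therefore grows like $\sqrt f$, compared with $f^{5/2}$ in the earlier sufficient condition. We leave open whether Theorem 3(b) can be achieved in polynomial time.

Finally, our undirected hard instances need both the adversary and the unknown profile. They use the *hub profiles* defined in Section 2.

**Proposition 4** *There is a constant $C$ such that, if $\Lambda\ge C\log N$, the communities of the undirected DHSBM can be recovered with probability $1-o(1)$ in each of these cases:*

*(a) against every monotone adversary, by exhaustive search, if the $(\gamma,1/2)$-profile is known;*

*(b) with no adversary, in linear time, for a hub profile with $h\le1/100$, $\gamma\le\sqrt p/100$ and $p$ known.*

### 1.2. Technical Contributions

**Challenges** A high-degree vertex, or *hub*, may have edges that say very little about communities. An algorithm should discount them, and it normally can, because degrees identify the hubs. The adversary must therefore hide which vertices are hubs. But every vertex left ambiguous reveals hubs through its own neighborhood, so two ambiguous vertices already leak information about each other.

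**Contribution** For Theorem 1(a), the adversary finds one vertex whose edges to hubs look like those of the opposite community. It turns the rest of the graph into two cliques. The hubs are then invisible, and their misleading edges cancel the informative ones exactly.

For Theorem 2 we make this cancellation hold jointly for many vertices. We construct a law for the hubs' edges whose mixture with the law of the other edges does not depend on the labels. The adversary realizes this law by choosing vertices one at a time.

The matching upper bound must handle random community sizes. They differ by about $\sqrt N$, while at the threshold a vertex may have a majority of only $N^{1/3+o(1)}$. We use one semidefinite program to find a rough partition. That partition supplies a balance constraint which the true partition satisfies exactly, and a second program finishes the recovery.

### 1.3. Related Work

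Monotone adversaries go back to Blum and Spencer (1995) and Feige and Kilian (2001). For planted bisection they do not move the exact recovery threshold of Abbe et al. (2016) and Mossel et al. (2015), because a semidefinite program attains it (Hajek et al., 2016). Exponentially small error rates also survive (Fei and Chen, 2020; Liu and Moitra, 2022).

The closest lower bound is due to Moitra et al. (2016). They show that the adversary moves the weak recovery threshold, though at large degrees by at most a constant factor. Perry and Wein (2017) observe that robust algorithms cannot attain the exact recovery threshold in every general block model. For the different problem of detecting planted subgraphs, Elimelech and Huleihel (2025) show that the adversary can destroy detectability. We know of no earlier polynomial shift in the information-theoretic threshold for recovering two balanced communities.

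**Degree Heterogeneous Models** Without an adversary, optimal error rates are known for degree-corrected models (Gao et al., 2018) and popularity-adjusted models (Dreveton et al., 2025). Cohen-Addad et al. (2026) study private recovery in the DHSBM. The lower bound of Cohen-Addad et al. (2022) has order $\sqrt{\log N/N}$. It rests on vertices whose edges favor neither community, as ours do.

### 1.4. Model and Notation

**Definition 5** *Given a profile on $V=[N]$, draw independent labels $\sigma_u\in\{\pm1\}$. The directed graph $G$ contains each arc $(u,v)$, $u\ne v$, independently, with probability $p_u$ if $\sigma_u=\sigma_v$ and $q_u$ otherwise. The undirected graph $A$ contains $\{u,v\}$ if $G$ contains $(u,v)$ or $(v,u)$.*

*A monotone adversary sees the profile, the labels and the graph ($G$ or $A$, according to the model). It adds any arcs or edges inside communities and deletes any between them. The algorithm receives the resulting graph $H$.*

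Errors are counted up to a global change of sign. Our lower bounds use random profiles independent of $\sigma$, and averaging then yields a fixed profile for each algorithm.

We identify graphs with adjacency matrices. We write $\mathrm B(p)$ for the Bernoulli law, $\bar x$ for the average of a vector $x$, and w.h.p. for "with probability $1-o(1)$". Logarithms are natural.

## 2. Description of the Instances and Algorithms

**The hard instances** In the *hub profile* with parameters $h$ and $p\in[\gamma^2,1/2]$, each vertex is independently a *hub* with probability $h$ and is *ordinary* otherwise. This is its *type*. Hubs have $(p_u,q_u)=(p,p-\gamma\sqrt p)$, and ordinary vertices have $(\gamma^2,0)$. The edge probabilities at an ordinary vertex are as follows.

| Other endpoint | Same label | Different labels |
|---|---|---|
| ordinary | $a=2\gamma^2-\gamma^4$ | $0$ |
| hub | $P=p+\gamma^2(1-p)$ | $Q=p-\gamma\sqrt p$ |

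Our adversaries *clean around* a set $S$. They leave every pair that meets $S$ untouched, and replace the rest of the graph by two disjoint cliques, one for each label.

**The undirected algorithm** For unit vectors $z_1,\dots,z_N$, let $\mathrm{val}_H(z)=\sum_{u,v}H_{uv}\langle z_u,z_v\rangle$. The program $\mathrm{SDP}(b,R)$ maximizes this value subject to $\|\sum_ub_uz_u\|\le R$. Put $K=\sqrt N(\log N)^{1/4}$.

> **Algorithm 1** RobustRecovery($H$)
>
> 1. Solve $\mathrm{SDP}(\mathbf 1,K)$ to obtain $z$.
> 2. For each $w\in V$ and each fraction $t=i/j$ with $|i|\le N$ and $1\le j\le N$:
>    - set $\tau_u=\operatorname{sign}\langle z_u,z_w\rangle$;
>    - solve $\mathrm{SDP}(\mathbf 1-t\tau,1/N)$ to obtain $z'$;
>    - record the labeling $\xi_u=\operatorname{sign}\langle z'_u,z'_1\rangle$.
> 3. Among recorded labelings with $|\sum_u\xi_u|\le K$, return one maximizing $\mathrm{val}_H$.

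Solving means finding a feasible point within $1$ of the optimum. In the two programs that our analysis uses, the feasible Gram matrices contain a ball of inverse-polynomial radius around a mixture of $\sigma\sigma^\top$ and the identity. The ellipsoid method therefore solves them in polynomial time. Any program that exceeds this time bound is skipped.

**The directed algorithm** For $u\notin X$, let $H(u,X)$ be the fraction of $X$ to which $u$ sends an arc. Fix a small $\delta=\delta(f,\varepsilon)>0$. Call a bipartition *stable* if both parts have at least $2\delta N$ vertices and the following hold.

- **(S1)** Let $U,X,Y$ be any disjoint sets of size at least $\delta N$, with $U\cup X$ in one part and $Y$ in the other. More than half of the $u\in U$ have $H(u,X)>H(u,Y)$.
- **(S2)** Let $D$ be any set with $0<|D|<2\delta N$. More than half of the $u\in D$ have $H(u,C_u\setminus D)>H(u,C_u^c\setminus D)$, where $C_u$ is the part containing $u$.

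The algorithm finds a stable bipartition by exhaustive search.

## 3. Analysis

### 3.1. Overview of the Lower Bounds

The adversary cannot resample edges, but it can choose among many vertices. The next lemma says that this choice simulates a change of distribution. It is a version of a standard fact about rejection and importance sampling (Harsha et al., 2010; Chatterjee and Diaconis, 2018).

**Lemma 6** *Let $\nu\ll\mu$ be laws on a finite set, let $L=\nu/\mu$, and let $R>1$. Let $Z\sim\mu^{\otimes n}$. Obtain $Z'$ by replacing a uniformly chosen coordinate with an independent sample from $\nu$. Then*
$$d_{TV}(Z,Z')\le\nu(L>R)+\sqrt{R/n},\qquad \nu(L>R)\le\frac{\mathrm{KL}(\nu\|\mu)+1}{\log R}.$$
*Given $Z$, one can sample a pair $(I,Y)$ whose unconditional law is $\mathrm{Unif}[n]\otimes\nu$ and which satisfies $\mathbb P[Z_I\ne Y]\le d_{TV}(Z,Z')$.*

For Theorem 2, we apply it to the following target. Consider $k$ ordinary vertices and one further vertex $u$. Let $J\subseteq[k]$ index those that share the label of $u$. The edges from $u$ to the $k$ vertices have a product law on $\{0,1\}^k$, given by the table above. Call it $\lambda_J$ if $u$ is ordinary and $\mu_J$ if $u$ is a hub.

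**Lemma 7** *Suppose $h=\gamma/\sqrt p\le1/100$ and $kp\le1/2$. There are laws $\nu_J$, and a law $\pi$ not depending on $J$, such that*
$$(1-h)\lambda_J+h\nu_J=\pi,\qquad \mathrm{KL}(\nu_J\|\mu_J)\le C_1k\gamma^2,$$
*where $C_1$ is an absolute constant. The expected number of ones under $\nu_J$ is at most $1/2$.*

Appendix C deduces the three lower bounds.

### 3.2. Analysis of RobustRecovery

We may lower $\gamma$ until $N\gamma^3=(1+\varepsilon)\kappa\log N$. We may then raise each $q_u$ to $p_u-\gamma\sqrt{p_u}$, since the original graph is obtained from the new one by deleting edges between communities. As $\sqrt\rho/2\le\kappa\le\sqrt\rho$, we have $\gamma=o(\kappa)$ and $\Lambda/\log N\to\infty$.

Define
$$x_u=\sqrt{p_u}\in[\gamma,\sqrt\rho],\quad r_u=\frac{p_u+q_u}2,\quad s_u=1-r_u,\quad m_u=\frac{N\gamma}2(x_u\bar s+s_u\bar x).$$
Since $1/2\le s_u\le1$,
$$m_u\ge\frac{N\gamma(x_u+\bar x)}4\ge\frac\Lambda2,\qquad \bar m\le N\gamma\bar x\le4m_u,\qquad r_u\le\frac{4m_u}{N\gamma}.\tag{1}$$
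The number $m_v$ approximates the expected majority of $v$.

**Lemma 8** *There is $\eta=\eta(\varepsilon)>0$ such that w.h.p. $|\sum_u\sigma_u|\le K$ and $d_v:=\sum_uA_{uv}\sigma_u\sigma_v\ge\eta m_v$ for all $v$.*

For unit vectors $z_u$, we measure the distance from $\sigma$ by
$$z^*=\frac{\sum_us_u\sigma_uz_u}{\sum_us_u},\qquad y_u=z_u-\sigma_uz^*,\qquad E_i=\sum_um_u\|y_u\|^i\quad(i=1,2).$$
Note that $\|z^*\|\le1$, that $E_1^2\le N\bar mE_2$, and that $\sum_u\|y_u\|^i\le4E_i/\bar m$.

**Lemma 9** *W.h.p., for every monotone modification $H$ of $A$ and all unit vectors $z_u$,*
$$\mathrm{val}_H(\sigma)-\mathrm{val}_H(z)\ge\frac\eta2E_2-\frac8{N\gamma}\Big\|\sum_uy_u\Big\|E_1 .$$

**Proof of Theorem 1(b)** Assume the conclusions of both lemmas, and put $\theta=K/(N\gamma)=o(1)$.

*Step 1.* The labeling $\sigma$ is feasible, and the computed solution has $\|\sum y_u\|\le2K$. Lemma 9 gives
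$$1\ge\tfrac\eta2E_2-16\theta\sqrt{N\bar mE_2}.$$
Hence $E_2=o(N\bar m)$, and all but $o(N)$ vertices have $\|y_u\|\le1/2$. Any two such vertices satisfy $\|\sigma_uz_u-\sigma_wz_w\|\le1$, so $\operatorname{sign}\langle z_u,z_w\rangle=\sigma_u\sigma_w$. Some choice of $w$ therefore gives $|\langle\tau,\sigma\rangle|\ge N/2$.

*Step 2.* Take this $w$ and $t=\langle\mathbf 1,\sigma\rangle/\langle\tau,\sigma\rangle$. Then $|t|\le2K/N$ and $\sum(1-t\tau_u)\sigma_u=0$, so $\sigma$ is feasible. Now define $y$ and $E_i$ from $z'$. The constraint gives
$$\Big\|\sum y_u\Big\|\le|t|\sum\|y_u\|+\frac1N\le\frac{8KE_1}{N\bar m}+\frac1N .$$
Since $E_1\le2N\bar m\le2N^2\gamma$, Lemma 9 yields $1\ge(\eta/2-64\theta)E_2-16$. Thus $E_2=O(1)$, and by (1) every $\|y_u\|$ is $o(1)$. The recorded labeling is $\pm\sigma$.

*Step 3.* Let $\xi\ne\pm\sigma$ have $|\sum\xi_u|\le K$. Apply Lemma 9 to $z=\xi$, with the sign of $\xi$ chosen so that $z^*\ge0$. Let $S=\{u:\xi_u\ne\sigma_u\}$ and $m(S)=\sum_{u\in S}m_u$.

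On $S$ we have $1\le|y_u|\le2$. Elsewhere $|y_u|=1-z^*\le4|S|/N$. So $E_2\ge m(S)$ and $E_1\le2m(S)+4|S|\bar m\le18m(S)$. Therefore
$$\mathrm{val}_H(\sigma)-\mathrm{val}_H(\xi)\ge(\eta/2-288\theta)\,m(S)>0,$$
and the algorithm returns $\pm\sigma$. ■

### 3.3. Analysis of the Directed Algorithm

**Lemma 10** *A directed graph has at most one stable bipartition.*

**Proof** Two stable bipartitions cut $V$ into four cells. Call a cell large if it has at least $\delta N$ vertices.

Suppose three cells are large. Name them $U,X,Y$ so that $U\cup X$ is a part of the first bipartition and $U\cup Y$ is a part of the second. The two instances of (S1) contradict each other.

Otherwise, since every part contains a large cell, exactly two cells are large and both bipartitions separate them. Let $D$ be the union of the other two cells. Each $u\in D$ is placed with one large cell by the first bipartition and with the other by the second. The two instances of (S2) force $D=\emptyset$. ■

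**Lemma 11** *Under the assumptions of Theorem 3(b), and for small enough $\delta$, the true bipartition is w.h.p. stable in $G$.*

Monotone changes preserve the stability of the true bipartition. Lemmas 10 and 11 therefore prove Theorem 3(b).

## Appendix A. Auxiliary Claims

**Theorem 12 (Bandeira and van Handel (2016), Corollary 3.12 and Remark 3.13)** *Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$ in absolute value. If the variances in each row sum to at most $v$, then $\mathbb E\|X\|=O(\sqrt v+b\sqrt{\log N})$.*

The following fact is a Taylor expansion.

**Fact 1** *Let $\phi,\phi'\le2/3$ with $\phi'/\phi\to1$. Under $\mathrm B(\phi')$, the log-likelihood ratio of $\mathrm B(\phi')$ to $\mathrm B(\phi)$ has mean $(1+o(1))\frac{(\phi-\phi')^2}{2\phi(1-\phi)}$ and variance $O((\phi-\phi')^2/\phi)$.*

**Lemma 13** *Let $X\sim\mathrm{Bin}(n_1,p)$ and $Y\sim\mathrm{Bin}(n_2,q)$ be independent, with $\Delta=p-q>0$. Put $n=n_1n_2/(n_1+n_2)$. For $0\le\eta<1/2$,*
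$$\mathbb P[X/n_1-Y/n_2\le\eta\Delta]\le\exp\big(-(1/2-\eta)\,n\Delta^2/p\big).$$

**Proof** Put $t=\Delta/p$ and $b_i=nt/n_i\le t$. By Chernoff's method with parameter $nt$, the logarithm of the probability is at most
$$-(1-\eta)nt\Delta+n_1p(e^{-b_1}-1+b_1)+n_2q(e^{b_2}-1-b_2).$$
We have $qe^{b_2}\le p(1-t)e^t\le p$. The last two terms thus sum to at most $p(n_1b_1^2+n_2b_2^2)/2=npt^2/2$. ■

**Proof of Lemma 6** The density of $Z'$ with respect to $Z$ is $\frac1n\sum L(Z_i)$, so the distance equals $\mathbb E(1-\frac1n\sum L(Z_i))_+$. Replacing $L$ by $L\mathbf 1_{L\le R}$ can only increase this. The truncated variable has mean $1-\nu(L>R)$ and second moment at most $R$, which gives the first bound.

The second bound is Markov's inequality for $(\log L)_+$, together with $\mathbb E_\nu(\log L)_-\le1$. For the last statement, couple $Z$ and $Z'$ optimally, and let $I$ and $Y$ be the position and value of the replacement. ■

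## Appendix B. Proofs of the Upper Bounds

### B.1. Proofs for Section 3.2

Put $\Delta_u=\gamma x_u$. The arc $(u,v)$ is absent with probability $s_u-\sigma_u\sigma_v\Delta_u/2$. So for $u\ne v$,
$$\mathbb E[A_{uv}\mid\sigma]=B_{uv}:=r_u+r_v-r_ur_v-\frac{\Delta_u\Delta_v}4+\sigma_u\sigma_v\frac{s_u\Delta_v+s_v\Delta_u}2.\tag{2}$$
The same formula defines $B_{vv}\in[0,1]$.

**Proof of Lemma 8** *The mean.* By (2),
$$\mathbb E[d_v\mid\sigma]=m_v+\sigma_v\Big(r_v\langle\mathbf 1,\sigma\rangle+s_v\langle r,\sigma\rangle-\tfrac14\Delta_v\langle\Delta,\sigma\rangle\Big)-B_{vv}.$$
By Chebyshev's inequality, w.h.p. $|\langle b,\sigma\rangle|\le(\log N)^{1/4}\|b\|$ for each $b\in\{\mathbf 1,r,\Delta\}$. Fix such a $\sigma$.

Both $\|r\|^2$ and $\|\Delta\|^2$ are at most $\sqrt\rho N\bar x$. By (1),
$$m_v^2\ge N\bar x\cdot N\gamma^3/16=\Omega(\sqrt\rho N\bar x\log N),$$
and also $r_vK=o(m_v)$. Hence $\mathbb E[d_v\mid\sigma]=(1+o(1))m_v$, uniformly in $v$.

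*The variance.* If the two arcs of a pair have probabilities $\phi$ and $\phi'$, the edge indicator has variance at most $(\phi+\phi')(1-\phi)(1-\phi')$. Since $\rho\le1/2$, this is at most $p_u(1-p_u)+p_v(1-p_v)$. By the definition of $\kappa$,
$$p_u(1-p_u)\le\kappa(x_u-\gamma)+\gamma x_u=(\kappa+\gamma)(x_u-\gamma)+\gamma^2.$$
With $\zeta=x_v+\bar x-2\gamma\ge0$, we obtain
$$\mathrm{Var}(d_v\mid\sigma)\le\mathcal V:=N\big((\kappa+\gamma)\zeta+2\gamma^2\big).$$

*The exponent.* We claim that
$$\frac{m_v^2}{2\mathcal V}\ge(1-o(1))\frac{N\gamma^3}{\kappa+5\gamma}=(1+\varepsilon-o(1))\log N.\tag{3}$$
If $\zeta>40\gamma$, this follows from $m_v\ge N\gamma\zeta/4$ and $\mathcal V\le N(\kappa+2\gamma)\zeta$.

If $\zeta\le40\gamma$, then $s_v$ and $\bar s$ are $1-o(1)$, so $m_v=(1-o(1))N\gamma(\zeta+2\gamma)/2$. Since $(\zeta+2\gamma)^2\ge\max(8\gamma\zeta,4\gamma^2)$, we have $\mathcal V\le N(\zeta+2\gamma)^2(\kappa+5\gamma)/(8\gamma)$. This proves (3).

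Apply Bernstein's inequality with deviation $(1-2\eta)m_v$. Its linear term is negligible because $m_v/\log N\to\infty$. Thus
$$\mathbb P[d_v<\eta m_v\mid\sigma]\le N^{-(1-2\eta)^2(1+\varepsilon)+o(1)}.$$
For small $\eta$, a union bound finishes the proof. ■

**Proof of Lemma 9** A monotone change raises $\mathrm{val}(\sigma)$ by $2$ and raises $\mathrm{val}(z)$ by at most $2$. So it suffices to treat $H=A$.

As in Abbe et al. (2016) and Hajek et al. (2016), consider $\mathcal L=\mathrm{diag}(d)-A$. It satisfies $\mathcal L\sigma=0$, so
$$\mathrm{val}_A(\sigma)-\mathrm{val}_A(z)=\sum_{u,v}\mathcal L_{uv}\langle z_u,z_v\rangle=\sum_{u,v}\mathcal L_{uv}\langle y_u,y_v\rangle .$$

Let $M=\mathrm{diag}(m)$ and $X=M^{-1/2}(A-\mathbb E[A\mid\sigma])M^{-1/2}$. The entries of $X$ are bounded by $2/\Lambda$. Moreover,
$$\mathrm{Var}(A_{uv}\mid\sigma)\le\sqrt\rho(x_u+x_v),\qquad m_um_v\ge N^2\gamma^3(x_u+x_v)/16.$$
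The variances in each row of $X$ therefore sum to $O(1/\log N)$. Theorem 12 and Markov's inequality give $\|X\|\le\eta/2$ w.h.p. Together with Lemma 8 and $B_{vv}\ge0$, this shows $\mathcal L\succeq\frac\eta2M-B$.

By construction $\sum s_u\sigma_uy_u=0$, so the last term of (2) contributes nothing to the quadratic form of $B$. The two terms before it are negative semidefinite. Hence, by (1),
$$\sum_{u,v}B_{uv}\langle y_u,y_v\rangle\le2\Big\|\sum y_u\Big\|\sum r_u\|y_u\|\le\frac8{N\gamma}\Big\|\sum y_u\Big\|E_1.\qquad■$$

### B.2. Proof for Section 3.3

**Proof of Lemma 11** Put $\alpha=1/f$ and $\beta=1-\alpha$, so that $\Lambda^*=2\log N/(\alpha\beta)$. Condition on labels with community sizes $(\alpha+o(1))N$ and $(\beta+o(1))N$, and take $\delta\le\alpha/8$. The rows of $G$ are independent.

For (S1), fix $U,X,Y$. By Lemma 13, each $u\in U$ fails with probability at most $e^{-\delta\Lambda/4}$. So at least half of them fail with probability at most $2^Ne^{-\delta^2\Lambda N/8}$. There are at most $4^N$ triples, and $\Lambda\to\infty$.

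For (S2), choose $\eta>0$ with $(1-2\eta)(1+\varepsilon)>1$, and write $\Delta_u=p_u-q_u$. By Lemma 13 and a union bound, w.h.p. every $u$ satisfies
$$G(u,C_u\setminus\{u\})-G(u,C_u^c)>\eta\Delta_u.\tag{4}$$

Fix $D$ and $u\in D$. Let $\Gamma_u$ be the decrease in the left side of (4) when $D$ is removed from both sets. Then $\Gamma_u=\sum_vc_vG_{uv}$ has mean zero. The coefficients are $O_f(1/N)$ on $D$ and $O_f(\delta/N)$ elsewhere, so $\sum c_v^2=O_f(\delta/N)$.

Put $t=4N\Delta_u/(\eta p_u)$. Every $|tc_v|$ is $O_{f,\eta}(1)$, and therefore
$$\log\mathbb Ee^{t\Gamma_u}\le p_u\sum_v\big(e^{|tc_v|}-1-|tc_v|\big)=O_{f,\eta}(\delta)\,N\Delta_u^2/p_u .$$
For small $\delta$, this gives $\mathbb P[\Gamma_u\ge\eta\Delta_u]\le e^{-3\Lambda}\le N^{-3}$.

The probability that this event holds for at least half the vertices of some $D$ is at most $\sum_{j\ge1}N^j2^jN^{-3j/2}=o(1)$. Together with (4), this proves (S2). ■

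### B.3. Proof of Proposition 4

(a) As in Section 3.2, we may raise $q_u$ to $p_u-\gamma\sqrt{p_u}/2>0$. Each pair then has edge probabilities $0<Q_{uv}<P_{uv}<1$, for different and equal labels respectively. They satisfy
$$P_{uv}-Q_{uv}\ge\gamma(\sqrt{p_u}+\sqrt{p_v})/4,\qquad P_{uv}\le p_u+p_v.$$
So $(\sqrt{P_{uv}}-\sqrt{Q_{uv}})^2\ge\gamma^2/64$.

Use maximum likelihood. A labeling at distance $j\le N/2$ from $\sigma$ changes the law of at least $jN/2$ pairs. By the Bhattacharyya bound, its likelihood reaches that of $\sigma$ with probability at most $e^{-j\Lambda/256}$. By a union bound, $\pm\sigma$ are w.h.p. the only maximizers. Since $P_{uv}>Q_{uv}$, monotone changes cannot reduce their lead.

(b) Given the labels and the type of a vertex, its edges are independent. Its expected degree is at most $Np/10$ if it is ordinary and at least $0.9Np$ if it is a hub. As $Np\ge\Lambda$, thresholding the degrees at $Np/2$ identifies all hubs w.h.p.

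The ordinary vertices induce two disjoint Erdős–Rényi graphs of density $a\ge\gamma^2$. W.h.p. each has at least $N/3$ vertices and is connected. Assign each hub to the component in which it has the larger density of neighbors. Since $(P-Q)^2/P\ge\gamma^2/2$, Lemma 13 shows that w.h.p. all assignments are correct. ■

## Appendix C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 1(a)

Increasing $\gamma$ only shrinks the class of profiles, so assume $N\gamma^3=(1-\varepsilon)\kappa\log N$. Use the hub profile with $p=\min(\rho,1/3)$. Then $\kappa=\sqrt p(1-p)$ and $\gamma=o(\sqrt p)$. Define $h$ by
$$(1-h)a+hQ=hP.\tag{5}$$
This gives $h=a/(a+P-Q)=(2+o(1))\gamma/\sqrt p$. In particular $h\to0$ and $hN\to\infty$.

*Finding the vertex.* Condition on the hubs and their labels. W.h.p. there are $(1+o(1))hN$ hubs. The *record* of an ordinary vertex consists of its label and its edges to hubs. The records are i.i.d., with some law $\mu$. Let $\nu$ be the same law with $P$ and $Q$ exchanged.

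By Fact 1, under $\nu$ and given either label, $\log(\nu/\mu)$ has mean
$$(1+o(1))\frac{hN\gamma^2}{2(1-p)}=(1+o(1))\frac{N\gamma^3}\kappa=(1-\varepsilon+o(1))\log N$$
and variance $O(\log N)$. Thus $\nu(\nu/\mu>N^{1-\varepsilon/2})=o(1)$.

Consider the *planted experiment* in which a uniformly chosen ordinary vertex $I$ receives a record drawn from $\nu$, and everything else is generated as usual. By Lemma 6 with $R=N^{1-\varepsilon/2}$, its law on types, labels and graph is within $o(1)$ of the true law in total variation.

The adversary samples $I$ from its conditional law in the planted experiment, and cleans around $\{I\}$. It therefore suffices to analyze the planted experiment. At a further cost of $h$ in total variation, we may choose $I$ uniformly in $V$ and declare it ordinary.

*Its label is hidden.* Condition on $I$ and $\sigma$, and average over the types. The edges $\{I,u\}$ are independent. Each has probability $(1-h)a+hQ$ if $\sigma_u=\sigma_I$, and $hP$ otherwise. These are equal by (5).

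The graph $H$ is determined by $I$, these edges and the other labels. Given all of them, $\sigma_I$ is uniform. So any algorithm succeeds with probability at most $1/2$ in this experiment, and at most $1/2+o(1)$ in the true one. ■

The same symmetry has a consequence without any adversary. With probability at least $1/2-o(1)$, some vertex of $A$ has at least as many neighbors in the wrong community as in its own. So the rule that moves each vertex to the side holding most of its neighbors already meets the cube-root barrier, even when started from the true partition.

### C.2. Proof of Theorem 2

**Proof of Lemma 7** Let $e_0$ be the point mass at $0$, and let $b=\mathrm B(p)^{\otimes k}$. Set
$$\pi=(1-h)e_0+hb,\qquad\nu_J=b+\frac{1-h}h(e_0-\lambda_J).$$
The mixture identity holds, $\nu_J$ has total mass one, and $\nu_J(0)\ge0$. Note that $a\le2h^2p$. So for a string $g$ with $|g|\ge1$ ones,
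$$\lambda_J(g)/h\le a^{|g|}/h\le p^{|g|}/2\le b(g).$$
Thus $\nu_J$ is a probability law. Since $\nu_J\le b$ away from $0$, its expected number of ones is at most $kp\le1/2$.

Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\nu_J\|\mu_J)\le2\chi^2(b\|\mu_J)+\frac2{h^2}\sum_g\frac{(e_0(g)-\lambda_J(g))^2}{\mu_J(g)}.$$
Both $P$ and $Q$ are within $\gamma\sqrt p$ of $p$. Hence $\chi^2(b\|\mu_J)\le(1+4\gamma^2)^k-1=O(k\gamma^2)$.

Also $\mu_J(g)\ge Q^{|g|}(1-P)^k\ge Q^{|g|}/4$. The sum over $g$ is therefore at most
$$4(ka)^2+4\big((1+a^2/Q)^k-1\big)=O(ka^2/p)=O(k\gamma^2h^2).\qquad■$$

**Proof of Theorem 2** For a small constant $c_0>0$, use the hub profile with
$$h=\frac{c_0\log\Lambda}\Lambda,\qquad p=\frac{\gamma^2}{h^2},$$
and put
$$k=\Big\lfloor\frac1{2p}\Big\rfloor=\Big\lfloor\frac{c_0^2N\log^2\Lambda}{2\Lambda^3}\Big\rfloor.$$
We will force $k/4$ errors whenever $k$ exceeds a large constant. This suffices, because for small $c$ the claimed bound is zero otherwise. For large $\Lambda_0$, Lemma 7 applies and $V$ contains disjoint blocks $V_1,\dots,V_k$ of size $\lceil\Lambda^2\rceil$.

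*Step 1: the target.* Choose $w_j\in V_j$ uniformly and independently. Let $\ell_j$ be its label, and let $W_j$ be the set of vertices of $V_j$ with the same label and type as $w_j$. Let $\mathcal F$ consist of all labels, all types and the sets $W_j$. Condition on $\mathcal F$, and put $J(u)=\{j:\ell_j=\sigma_u\}$.

The target is a matrix $Y$ with $k$ columns and one row for each hub $u$. Its rows are independent, with laws $\nu_{J(u)}$.

Let $\nu^j$ be the conditional law of column $j$ given the earlier columns. Let $\mu^j$ be the law of the edges from an ordinary vertex of label $\ell_j$ to the hubs. As laws on matrices, $\bigotimes_j\mu^j=\bigotimes_u\mu_{J(u)}$. The expected number of hubs is $hN$, so the chain rule and Lemma 7 give, after averaging over $\mathcal F$,
$$\sum_j\mathbb E\,\mathrm{KL}(\nu^j\|\mu^j)\le hN\cdot C_1k\gamma^2=C_1c_0k\log\Lambda.\tag{6}$$

*Step 2: the selection.* For $j=1,\dots,k$, the adversary draws a vertex $v_j$ and the column $Y^j$ with joint law $\mathrm{Unif}(W_j)\otimes\nu^j$. If $W_j$ is ordinary, it does so by applying Lemma 6, with $R=\Lambda$, to the edge vectors from the vertices of $W_j$ to the hubs. These vectors are independent of the earlier rounds. If $W_j$ consists of hubs, it uses fresh randomness.

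Given $\mathcal F$, the $v_j$ are then independent and uniform in the $W_j$, just as the $w_j$ are. The matrix $Y$ has the target law and is independent of them. In particular, $(v_j)$ is unconditionally independent of the labels and types.

Let $S=\{v_1,\dots,v_k\}$. Extend $Y$ to each ordinary $u\notin S$ as follows. If $v_j$ is ordinary, set $Y_{uj}=A_{uv_j}$. Otherwise draw $Y_{uj}$ afresh from $\mathrm B(a\mathbf 1_{j\in J(u)})$. The selection did not inspect edges between ordinary vertices, so these rows are independent, with laws $\lambda_{J(u)}$.

Now condition only on $\sigma$ and $(v_j)$. Averaging over types, the rows $(Y_u)_{u\notin S}$ are i.i.d. with law $\pi$. Hence
$$T=\big((v_j)_j,\ (\sigma_u)_{u\notin S},\ (Y_u)_{u\notin S}\big)$$
is independent of the uniform vector $(\ell_1,\dots,\ell_k)$.

*Step 3: few selections fail.* Call $j$ *bad* if one of the following occurs.

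- The vertex $v_j$ is a hub. This affects $hk$ indices in expectation.
- It is ordinary, but its edges to hubs differ from $Y^j$. With probability $1-O(\Lambda^{-2})$, the block $V_j$ has at least $\Lambda^2/4$ ordinary vertices of each label. By Lemma 6 and (6), this case affects at most $k(C_1c_0+O(1/\log\Lambda))$ indices in expectation.
- Neither case applies, but $v_j$ has a neighbor in $S$. Ordinary neighbors account for at most $k^2a\le h^2k$ indices in expectation. A hub neighbor corresponds to a one in that hub's row of $Y$, so by Lemma 7 hubs account for at most $hk/2$.

For small $c_0$ and large $\Lambda_0$, the set $F$ of bad indices has $\mathbb E|F|\le k/20000$. So $|F|\le k/100$ with probability at least $0.995$.

*Step 4: counting.* The adversary cleans around $\{v_j:j\notin F\}$. The graph $H$ is then determined by $T$ and the *advice* $(F,(\ell_j)_{j\in F})$. There are at most $(200e)^{k/100}\le e^{k/15}$ values of the advice with $|F|\le k/100$.

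Fix one such value, and run the algorithm on the graph built from it and from $T$. The labels it assigns to $v_1,\dots,v_k$ are independent of $(\ell_j)$. By Hoeffding's inequality, they are within distance $k/4$ of $\pm(\ell_j)$ with probability at most $2e^{-k/8}$.

By a union bound over the advice, the algorithm makes fewer than $k/4$ errors with probability at most $0.005+2e^{k/15-k/8}$. For large $k$ this is at most $0.01$. ■

### C.3. Proof of Theorem 3(a)

Put $\alpha=1/f$ and $\beta=1-\alpha$. As in Section C.1, we may assume $\alpha\beta\Lambda/2=(1-\varepsilon)\log N$. Let $r=\log^2N/N$, and let $\Delta>0$ solve $\Delta=\gamma\sqrt{r+\Delta}$. Then $\Delta=(1+o(1))\gamma\sqrt r=o(r)$.

With $h=N^{-1/4}$, give the vertices independent types as follows. Each choice is allowed in a $(\gamma,1/2)$-profile.

| Type | Probability | $(p_u,q_u)$ |
|---|---|---|
| hub | $h$ | $(1/2,\ 1/2-\gamma)$ |
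| $+$ | $(1-h)/2$ | $(r+\beta\Delta,\ r-\alpha\Delta)$ |
| $-$ | $(1-h)/2$ | $(r+\alpha\Delta,\ r-\beta\Delta)$ |

The label $+$ is the one with probability $\alpha$. Let $W_\ell$ be the set of vertices whose label and type both equal $\ell$. W.h.p. both sets have size $\Omega(N)$. For the analysis, give each $u$ an unobserved loop with probability $p_u$. Given labels and types, the rows of $G$ indexed by $W_\ell$ are then i.i.d., with some law $\mu$.

*Hiding the outgoing arcs.* Let $\nu=\mathrm B(r)^{\otimes N}$. By Fact 1, for typical community sizes and either $\ell$, the variable $\log(\nu/\mu)$ has mean
$$(1+o(1))N(\alpha\beta^2+\beta\alpha^2)\frac{\Delta^2}{2r}=(1-\varepsilon+o(1))\log N$$
under $\nu$, and variance $O(\log N)$.

Consider the planted experiment that chooses a uniform sign $\ell$, chooses $I$ uniformly in $W_\ell$, and redraws row $I$ from $\nu$. By Lemma 6, its law is within $o(1)$ of the true law. The adversary samples $I$ from its conditional law in this experiment and cleans around $\{I\}$.

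We may instead choose $I$ uniformly in $V$ and set its label and type to $\ell$. The likelihood ratio of this experiment to the previous one is $|W_\ell|/\mathbb E|W_\ell|$, which tends to $1$ in probability. So the change costs $o(1)$ in total variation. Now $I$, the other labels and the arcs leaving $I$ are jointly independent of $\ell$.

*Hiding the incoming arcs.* Condition on these variables and on $\ell$, and average over the other types. The arcs $(u,I)$ are independent. Each has probability $\hat p=\mathbb Ep_u$ if $\sigma_u=\ell$, and $\hat q=\mathbb Eq_u$ otherwise.

We have $h/3\le\hat q<\hat p\le1/2$ and $\hat p-\hat q\le h\gamma+\Delta$. The KL divergence between the laws of these arcs for the two values of $\ell$ is therefore
$$O\big(N(h\gamma+\Delta)^2/h\big)=O(h\Lambda+\Lambda r/h)=o(1).$$
By Pinsker's inequality, no algorithm determines $\ell=\sigma_I$ with probability above $1/2+o(1)$, even when it is told all the other labels. ■
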